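# An Optimal Oracle Inequality for Federated Policy Gradient under Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for federated policy gradient stop at an error floor that grows with the distance between the agents' transition kernels, even when one policy is optimal for all agents. We replace this floor by $\kappa\mathcal E^\star$, where $\mathcal E^\star$ is the error of the best common stationary policy and $\kappa$ compares the agents' occupancy measures. The bound holds at every level of heterogeneity. It gives exact convergence when the agents share either an optimal policy or a kernel, and no polynomial-time algorithm can lower the factor $\kappa$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Our method, `AS-FedNPG`, runs local natural policy gradient steps and then uses the averaged advantage function as a reward. It needs two communication rounds, has polynomial constants, and makes no assumption on its iterates. In the accuracy range of the earlier analysis, it lowers the leading sample cost from $1/(M\epsilon^3)$ to $1/(M\epsilon^2)$ for $M$ agents. We also show that vanilla federated softmax policy gradient admits no guarantee of this form at the step sizes previously analyzed.

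## 1 Introduction

In federated reinforcement learning (FRL), $M$ agents train one policy through a server while keeping their trajectories local. When their environments differ, the average return $J$ can have spurious local maxima, and single-agent convergence theory no longer applies.

Labbi et al. (2025a) obtained global rates in this setting. They bound $J^\star-\mathbb E J$, where $J^\star$ is the average of the agents' own optimal values. Their main result (Theorem 4.2 of the first arXiv version, whose numbering we follow) concerns the softmax method `S-FedPG`. It assumes that a Łojasiewicz coefficient stays above some $\mu>0$ almost surely along the iterates. It then reaches any accuracy $\epsilon$ above a floor of order $\varepsilon_{\mathsf P}/(\sqrt\mu(1-\gamma)^3)$, where $\varepsilon_{\mathsf P}$ is the distance between kernels. Their regularized method `b-RS-FedPG` avoids the assumption, with a coefficient $\mu_{\rm b}$ that is exponentially small in the inverse temperature.

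Some floor is necessary, since no common stationary policy has error below $\mathcal E^\star=J^\star-\max_\pi J(\pi)$. However, $\mathcal E^\star$ can be zero while $\varepsilon_{\mathsf P}$ is maximal. We determine how close to $\mathcal E^\star$ an efficient method can get.

**Table 1.** Guarantees for a common reward. The last column shows only the dependence on $(\epsilon,M,\varepsilon_{\mathsf P})$, up to logarithms.

| Method | Floor | Rounds | Trajectories per agent |
|---|---|---|---|
| `S-FedPG` | $\varepsilon_{\mathsf P}/(\sqrt\mu(1-\gamma)^3)$ | $O(1/\epsilon)$ | $\frac1{M\epsilon^3}+\frac1{\epsilon^2}$ |
| Corollary 4.4 | $\min\{\kappa\mathcal E^\star,\ 4\varepsilon_{\mathsf P}/(1-\gamma)^2\}$ | 2 | $\frac1{M\epsilon^2}+\frac{\varepsilon_{\mathsf P}^2}{\epsilon^2}+\frac1\epsilon$ |
| `b-RS-FedPG` (regularized) | $\propto\varepsilon_{\mathsf P}^2/\mu_{\rm b}$ | $O(\log\frac1\epsilon)$ | $\frac1{M\epsilon}+\frac1{\sqrt\epsilon}$ |
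| Corollary 4.5 (regularized) | $\kappa\mathcal E^\star$ | 2 | $\frac1{M\epsilon}+\frac{\varepsilon_{\mathsf P}^2}{\epsilon}+\frac1{\sqrt\epsilon}$ |

The contributions are the following.

- We prove a last-iterate oracle inequality with floor $\kappa\mathcal E^\star$, explicit polynomial constants and linear speed-up (Theorem 4.3). It covers both the plain and the entropy-regularized objective.
- We prove that the factor $\kappa$ is optimal for polynomial-time algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even when all models are known (Theorem 3.3).
- We show that the algorithm had to be changed: `S-FedPG` can keep a constant error when $\mathcal E^\star=0$ (Proposition 3.2).

Section 2 reviews earlier work, Section 3 gives the setting and the negative results, and Section 4 presents the method and its rates. Proofs are in the appendices.

## 2 Related Work

**Policy Gradient Methods.** Softmax policy gradient converges globally (Mei et al., 2020) but can take exponential time (Li et al., 2023). We therefore use the entropy-regularized natural policy gradient (NPG) of Cen et al. (2022). Our analysis of the local steps adapts their coupled recursion and a Bellman-residual argument of Tsitsiklis (2002). Reducing noise by recentering at an approximate value function appears in Sidford et al. (2018), and the total-variance argument is due to Azar et al. (2013).

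**Federated Reinforcement Learning.** Exact convergence is known when only the rewards differ (Yang et al., 2024). With different kernels, Wang et al. (2024a) reach stationary points. Value-based methods solve the MDP with the averaged kernel (Jin et al., 2022; Wang et al., 2024b) or incur a bias that scales with $\varepsilon_{\mathsf P}$ (Zhang et al., 2024; Labbi et al., 2025b). The AISTATS 2026 version of Labbi et al. (2025a) allows different rewards and keeps a heterogeneity floor. Lee and Matni (2026) obtain exact convergence for linear-quadratic control under sufficiently small heterogeneity. We know of no earlier FRL guarantee for differing kernels whose floor is a multiple of $\mathcal E^\star$.

**Shaping and Multi-Model Planning.** We use potential-based shaping (Ng et al., 1999) and the expression of regret as accumulated optimality gaps (Kakade and Langford, 2002). The closest construction is that of Rigter et al. (2021), who use these gaps as costs for minimax regret over known models and prove an additive error bound. For a common kernel, our second round amounts to the divergence correction of Hunt et al. (2019); see also Adamczyk et al. (2023). The product of errors in our analysis is reminiscent of doubly robust evaluation (Jiang and Li, 2016). Exact multi-model planning is known to be NP-hard (Steimle et al., 2021). Our lower bound identifies the approximation threshold.

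## 3 Heterogeneous Federated Reinforcement Learning

**Problem setting.** Agent $c\in[M]$ has a finite MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P_c,\mathsf r_c,\rho)$ with $|\mathcal A|\ge2$, $\gamma\in(0,1)$ and deterministic rewards in $[0,1]$. All policies are stationary, and $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We write $\|\cdot\|$ for the sup norm, $\Gamma=1/(1-\gamma)$, and

$$\varepsilon_{\mathsf P}=\max_{c,c',s,a}\|\mathsf P_c(\cdot|s,a)-\mathsf P_{c'}(\cdot|s,a)\|_1,\qquad \varepsilon_{\mathsf V}=\Gamma\max_{c,c'}\|\mathsf r_c-\mathsf r_{c'}\|+\Gamma^2\varepsilon_{\mathsf P}.$$

Neither quantity is required to be small. Our only assumption, in force throughout, is also made by Labbi et al. (2025a).

**A-1.** *The initial distribution satisfies $\rho_{\min}:=\min_s\rho(s)>0$.*

Let $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$ and $(\mathsf Pu)(s,a)=\sum_{s'}\mathsf P(s'|s,a)u(s')$. Set $\mathsf P^\pi=\pi\mathsf P$ and $G^\pi=(I-\gamma\mathsf P^\pi)^{-1}$. The matrix $G^\pi$ is nonnegative with row sums $\Gamma$. Functions of $s$ are viewed as functions of $(s,a)$ when needed.

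Fix a temperature $0\le\lambda\le1/\log|\mathcal A|$, and let $\mathcal H^\pi(s)$ be the entropy of $\pi(\cdot|s)$. In an MDP $(\mathsf P,g)$ with any real reward $g$, define

$$V^\pi=G^\pi(\pi g+\lambda\mathcal H^\pi),\qquad Q^\pi=g+\gamma\mathsf PV^\pi .$$

A star denotes optimal values and policies. A subscript $c$ refers to $(\mathsf P_c,\mathsf r_c)$, so $0\le V_c^\pi\le2\Gamma$. The error of a common policy and its minimum are

$$\mathcal E_\lambda(\pi)=\frac1M\sum_c\rho\,(V_c^\star-V_c^\pi),\qquad \mathcal E_\lambda^\star=\min_\pi\mathcal E_\lambda(\pi).$$

Thus $\mathcal E_0=J^\star-J$ is the quantity bounded by Labbi et al. (2025a), and $\mathcal E_0^\star=0$ exactly when the agents share an optimal policy.

Let $\nu_c^\pi=\rho G_c^\pi$ be the unnormalized occupancy measure. With agent 1 as an arbitrary reference, the *distortion* is

$$\kappa=\kappa_+\kappa_-,\qquad \kappa_+=\sup_{c,\pi,s}\frac{\nu_c^\pi(s)}{\nu_1^\pi(s)},\qquad \kappa_-=\sup_{c,\pi,s}\frac{\nu_1^\pi(s)}{\nu_c^\pi(s)}.$$

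It compares agents under the same policy, so $\kappa=1$ when the kernels coincide.

**Lemma 3.1.** *Let $\chi=\gamma\Gamma\varepsilon_{\mathsf P}/(2\rho_{\min})$. Then $1\le\kappa_\pm\le1+\chi$. For all $c,c',\pi$, both $\|V_c^\pi-V_{c'}^\pi\|$ and $\|V_c^\star-V_{c'}^\star\|$ are at most $\varepsilon_{\mathsf V}$. Moreover $\mathcal E_\lambda^\star\le2\varepsilon_{\mathsf V}$, and $\mathcal E_\lambda^\star\le\Gamma\varepsilon_{\mathsf V}^2/(2\lambda)$ if $\lambda>0$.*

The next result covers all step sizes allowed in Theorem 4.2 of Labbi et al. (2025a). It shows that a sharper analysis of that regime cannot give a floor proportional to $\mathcal E_0^\star$.

**Proposition 3.2.** *There is an instance with two agents, a common reward and $\mathcal E_0^\star=0$ with the following property. Run `S-FedPG` from $\theta^0=0$ with any batch size, trajectories of length $T\ge4$, and $H$ local steps of size $\eta$, where $\eta H\le1/100$. Then $\mathbb E\,\mathcal E_0(\pi_{\theta^R})\ge1/70$ after any number $R$ of rounds.*

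There is also a limit for all efficient methods. Consider a randomized algorithm that receives the full instance and $\epsilon>0$, and runs in time polynomial in the input size, $1/\rho_{\min}$ and $1/\epsilon$. It *has ratio $C$* if, with probability at least $2/3$, its output satisfies $\mathcal E_0(\pi)\le C\mathcal E_0^\star+\epsilon$.

**Theorem 3.3.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and fix a rational $\gamma\in(0,1)$. The following hold even for a common reward.*

1. *For any $1\le C<K$ and $\bar\varepsilon>0$, no algorithm has ratio $C$ on all instances with $\kappa\le K$ and $\varepsilon_{\mathsf P}\le\bar\varepsilon$.*
2. *There is an absolute constant $c_0>0$ such that, for $\gamma\ge1/2$ and any rational $x>0$, no algorithm has ratio $1+c_0x$ on all instances with uniform $\rho$ and $\chi\le x$.*

These three statements are proved in Appendix A.

## 4 Solving Federated Reinforcement Learning with Advantage Shaping

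In this section $\lambda>0$. The unregularized problem is handled by taking $\lambda$ small.

### 4.1 The `AS-FedNPG` framework

Agents sample truncated trajectories from $\rho$, with the first action drawn uniformly. Each pair $(s,a)$ is then the initial pair with probability at least $p:=\rho_{\min}/|\mathcal A|$. Empty averages are set to zero.

> **Local routine** $\mathtt{NPG}(\mathsf P,g,\theta^0)$. For $h=0,\dots,H-1$:
>
> 1. Draw $B$ trajectories of length $T$ under $\mathsf P$, following $\pi_{\theta^h}$ after the first action.
> 2. Let $\widehat Q_h(s,a)$ be the average, over the trajectories starting at $(s,a)$, of
> $$g(S^0,A^0)+\sum_{t=1}^{T-1}\gamma^t\big(g(S^t,A^t)-\lambda\log\pi_{\theta^h}(A^t|S^t)\big).$$
> 3. Set $\theta^{h+1}=\theta^h+\eta(\widehat Q_h-\lambda\theta^h)$.
>
> Return $\theta^H$.

> **Algorithm 1** (`AS-FedNPG`).
>
> *Round 1.* Each agent $c$ computes $\theta_c=\mathtt{NPG}(\mathsf P_c,\mathsf r_c,0)$ and $\widehat V_c(s)=\lambda\log\sum_ae^{\theta_c(s,a)}$. It draws $N$ fresh one-step trajectories. It uploads $\widehat A_c(s,a)$, the average of $\mathsf r_c(s,a)+\gamma\widehat V_c(S^1)-\widehat V_c(s)$ over those starting at $(s,a)$. The server forms $g=\frac1M\sum_c\widehat A_c$.
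>
> *Round 2.* Agent 1 computes $\hat\theta=\mathtt{NPG}(\mathsf P_1,g,g/\lambda)$. The server broadcasts $\hat\pi=\pi_{\hat\theta}$.

Each message holds $|\mathcal S||\mathcal A|$ numbers, and no kernel is estimated.

Without estimation error, Round 2 would solve the *surrogate MDP* $(\mathsf P_1,\bar A)$, where $\bar A=\frac1M\sum_c(Q_c^\star-V_c^\star)$. Denote its values by $U^\pi$ and $U^\star$, and let $D(\pi)=\|U^\star-U^\pi\|$.

**Lemma 4.1 (Surrogate lemma).** *Every policy $\pi$ satisfies*

$$\mathcal E_\lambda(\pi)\le\min\big\{\kappa\mathcal E_\lambda^\star+\kappa_+D(\pi),\ \ \mathcal E_\lambda^\star+2\Gamma^2\varepsilon_{\mathsf P}+D(\pi)\big\}.$$

*In addition, $\|U^\star\|\le3\varepsilon_{\mathsf V}$ and $\|V_1^\star-V_1^\pi\|\le6\varepsilon_{\mathsf V}+D(\pi)$.*

The first bound holds because each agent's regret is a sum of nonnegative terms weighted by its occupancy measure. Changing the weights costs only a multiplicative factor.

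For a relative accuracy $\omega\in(0,1/2]$ and $\ell\ge1$, we require

$$0<\eta\lambda\le1,\quad H\ge\frac{4\Gamma}{\eta\lambda}\log\frac{10\Gamma}\omega,\quad T\ge\Gamma\log\frac{160\Gamma^3}\omega,\quad N\ge B\ge\frac{320^2\,\Gamma^6\ell}{p\,\omega^2}.\tag{1}$$

**Lemma 4.2 (Local training lemma).** *Assume (1). Let $(\mathsf P,g)$ be any MDP, and let $v\ge\max\{\|V^\star\|,\|\lambda\theta^0-Q^\star\|\}$. With probability at least $1-3H|\mathcal S||\mathcal A|e^{-\ell}$, the output of $\mathtt{NPG}(\mathsf P,g,\theta^0)$ satisfies*

$$\|\lambda\theta^H-Q^\star\|\le\omega v,\qquad \|V^\star-V^{\pi_{\theta^H}}\|\le\omega v .$$

The error scales with $v$ and does not involve $\|g\|$. In Round 2, $v$ is small for similar agents, so a single agent can carry out that round without losing the speed-up.

### 4.2 Analysis of `AS-FedNPG`

**Theorem 4.3 (Oracle inequality for `AS-FedNPG`).** *Let $\delta\in(0,1)$ and assume (1) with $\ell=\log(9MH|\mathcal S||\mathcal A|/\delta)$. Set $\tau=\sqrt{\ell/(pMN)}$. With probability at least $1-\delta$,*

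$$\mathcal E_\lambda(\hat\pi)\le\min\big\{\kappa\,\mathcal E_\lambda^\star+\kappa_+\Xi,\ \ \mathcal E_\lambda^\star+2\Gamma^2\varepsilon_{\mathsf P}+\Xi\big\},$$

*where*

$$\Xi=\min\Big\{20\big(\Gamma^{3/2}\tau+\omega\varepsilon_{\mathsf V}+\Gamma\omega^2\big),\ \ \frac{18\Gamma}\lambda\big(\Gamma^2\tau+\omega\varepsilon_{\mathsf V}+\Gamma\omega^2\big)^2\Big\}.$$

The local errors $\widehat V_c-V_c^\star$ are biased and need not average out. However, they enter $g$ mainly as a shaping term, which does not change the ranking of policies. This is why $\omega$ appears only in the products $\omega\varepsilon_{\mathsf V}$ and $\omega^2$.

**Corollary 4.4 (Sample and communication complexity, unregularized objective).** *For every $\epsilon\in(0,1]$, with suitable parameters, two rounds give*

$$\mathbb E\,\mathcal E_0(\hat\pi)\le\min\big\{\kappa(\mathcal E_0^\star+\epsilon),\ \ \mathcal E_0^\star+2\Gamma^2\varepsilon_{\mathsf P}+\epsilon\big\}.$$

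*The number of trajectories per agent is*

$$\widetilde O\Big(\frac{|\mathcal A|}{\rho_{\min}}\Big[\frac{\Gamma^3}{M\epsilon^2}+\frac{\Gamma^7\varepsilon_{\mathsf V}^2}{\epsilon^2}+\frac{\Gamma^8}\epsilon\Big]\Big).\tag{2}$$

This has three consequences.

*Exact convergence.* As $\epsilon\to0$, the loss against the best common policy is at most $(\kappa-1)\mathcal E_0^\star$. It vanishes if the agents share an optimal policy, whatever their kernels. It also vanishes if they share a kernel, whatever their rewards.

*Optimality.* By Theorem 3.3(1), the factor $\kappa$ cannot be lowered. When $\chi\le1$, the same loss is at most $3\chi\mathcal E_0^\star$, and Theorem 3.3(2) matches this up to an absolute constant.

*Comparison with `S-FedPG`.* Corollary 4.3 of Labbi et al. (2025a) assumes a common reward and $\epsilon\gtrsim\Gamma^3\varepsilon_{\mathsf P}/\sqrt\mu$ with $\mu<1$. In that range $\varepsilon_{\mathsf V}\lesssim\epsilon$. Our error is then at most $4\varepsilon_{\mathsf V}+\epsilon\lesssim\epsilon$, and the middle term of (2) is absorbed by the last. We thus save a factor $1/\epsilon$ in samples for every $M$, replace $O(1/\epsilon)$ rounds by two, and remove $\mu$.

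### 4.3 The regularized objective

**Corollary 4.5 (Sample and communication complexity, regularized objective).** *Fix $0<\lambda\le1/\log|\mathcal A|$. For every $\epsilon\in(0,1]$, with suitable parameters, two rounds give $\mathbb E\,\mathcal E_\lambda(\hat\pi)\le\kappa(\mathcal E_\lambda^\star+\epsilon)$. The number of trajectories per agent is*

$$\widetilde O\Big(\frac{|\mathcal A|}{\rho_{\min}}\Big[\frac{\Gamma^5}{\lambda M\epsilon}+\frac{\Gamma^8\varepsilon_{\mathsf V}^2}{\lambda\epsilon}+\frac{\Gamma^{17/2}}{\sqrt{\lambda\epsilon}}\Big]\Big).$$

By Lemma 3.1, this floor is at most $\kappa\Gamma\varepsilon_{\mathsf V}^2/(2\lambda)$. It is quadratic in small heterogeneity, as for `b-RS-FedPG`, but its constant is polynomial in all parameters.

## 5 Conclusion

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best multiple of $\mathcal E^\star$ that an efficient method can guarantee at distortion $\kappa$ is exactly $\kappa$. Two rounds of natural policy gradient attain it. The method differs from `S-FedPG` in its preconditioning, its exploratory first action and its aggregation rule.

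Two questions remain open. The speed-up in (2) saturates at $M\approx\min\{1/(\Gamma^5\epsilon),1/(\Gamma^4\varepsilon_{\mathsf V}^2)\}$, and we do not know the optimal range. Also, when the ratio is expressed through $\chi$ alone and $\chi$ is large, our bounds leave a gap between orders $\chi$ and $\chi^2$.

## References

- Adamczyk, J., Arriojas, A., Tiomkin, S., Kulkarni, R. (2023). Utilizing prior solutions for reward shaping and composition in entropy-regularized reinforcement learning. *AAAI*.
- Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM*.
- Azar, M. G., Munos, R., Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Cen, S., Cheng, C., Chen, Y., Wei, Y., Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.
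- Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM*.
- Geist, M., Scherrer, B., Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.
- Hunt, J., Barreto, A., Lillicrap, T., Heess, N. (2019). Composing entropic policies using divergence correction. *ICML*.
- Jiang, N., Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Jin, H., Peng, Y., Yang, W., Wang, S., Zhang, Z. (2022). Federated reinforcement learning with environment heterogeneity. *AISTATS*.
- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Labbi, S., Mangold, P., Tiapkin, D., Moulines, E. (2025a). On global convergence rates for federated policy gradient under heterogeneous environment. arXiv:2505.23459. Revised version in *AISTATS* 2026.
- Labbi, S., Tiapkin, D., Mancini, L., Mangold, P., Moulines, E. (2025b). Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents. *AISTATS*.
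- Lee, J., Matni, N. (2026). Globally convergent federated LQR for heterogeneous dynamics. arXiv:2612.31165.
- Li, G., Wei, Y., Chi, Y., Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*.
- Mei, J., Xiao, C., Szepesvári, C., Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Ng, A., Harada, D., Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Computing*.
- Rigter, M., Lacerda, B., Hawes, N. (2021). Minimax regret optimisation for robust planning in uncertain Markov decision processes. *AAAI*.
- Sidford, A., Wang, M., Wu, X., Yang, L., Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Steimle, L., Kaufman, D., Denton, B. (2021). Multi-model Markov decision processes. *IISE Transactions*.
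- Tsitsiklis, J. (2002). On the convergence of optimistic policy iteration. *JMLR*.
- Wang, H., He, S., Zhang, Z., Miao, F., Anderson, J. (2024a). Momentum for the win: Collaborative federated reinforcement learning across heterogeneous environments. *ICML*.
- Wang, M., Yang, P., Su, L. (2024b). On the convergence rates of federated Q-learning across heterogeneous environments. arXiv:2409.03897.
- Yang, T., Cen, S., Wei, Y., Chen, Y., Chi, Y. (2024). Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. *NeurIPS*.
- Zhang, C., Wang, H., Mitra, A., Anderson, J. (2024). Finite-time analysis of on-policy heterogeneous federated reinforcement learning. *ICLR*.

## A On the attainable error floor

We repeatedly use the inequality

$$\|(\mathsf P_c-\mathsf P_{c'})f\|\le\tfrac12\varepsilon_{\mathsf P}(\max f-\min f).\tag{3}$$

### A.1 Proof of Lemma 3.1

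The flow equation $\nu_c^\pi=\rho+\gamma\nu_c^\pi\mathsf P_c^\pi$ gives

$$\nu_c^\pi(I-\gamma\mathsf P_{c'}^\pi)=\rho+\gamma\nu_c^\pi(\mathsf P_c^\pi-\mathsf P_{c'}^\pi)\le(1+\chi)\rho,$$

because $\nu_c^\pi$ has mass $\Gamma$ and each entry of $\mathsf P_c^\pi-\mathsf P_{c'}^\pi$ is at most $\varepsilon_{\mathsf P}/2$. Multiplying by $G_{c'}^\pi\ge0$ yields $\kappa_\pm\le1+\chi$. Taking $c=1$ in the definition yields $\kappa_\pm\ge1$.

Next,

$$V_c^\pi-V_{c'}^\pi=G_{c'}^\pi\,\pi\big[\mathsf r_c-\mathsf r_{c'}+\gamma(\mathsf P_c-\mathsf P_{c'})V_c^\pi\big].$$

By (3), the bracket has norm at most $\varepsilon_{\mathsf V}/\Gamma$. This proves the bound for a fixed $\pi$, and maximizing over $\pi$ proves it for optimal values. Hence $\mathcal E_\lambda(\pi_1^\star)\le2\varepsilon_{\mathsf V}$.

Likewise $\|Q_c^\star-Q_1^\star\|\le\varepsilon_{\mathsf V}/\Gamma+\gamma\varepsilon_{\mathsf V}=\varepsilon_{\mathsf V}$. For $\lambda>0$, Lemma D.1(c) then gives $\mathcal E_\lambda(\pi_1^\star)\le\Gamma\varepsilon_{\mathsf V}^2/(2\lambda)$. ∎

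### A.2 Proof of Proposition 3.2

In a round of `S-FedPG`, each agent takes $H$ ascent steps of size $\eta$ from the common parameter, and the server averages the results. Each step uses a batch average, over on-policy trajectories, of

$$\sum_{t<T}\gamma^t\,\mathsf r(S^t,A^t)\sum_{j\le t}\nabla\log\pi_\theta(A^j|S^j).$$

**The instance.** Take $\gamma=1/2$ and states $s_0,s_1,s_2,\top,\bot$. Let $\rho(s_0)=0.96$, with mass $0.01$ on every other state. The 32 actions are *go* and 31 copies of *stop*. The reward is 1 at $\top$ and 0 elsewhere. Both $\top$ and $\bot$ lead to $\bot$. For agent $c\in\{1,2\}$, with $c'=3-c$:

- $s_0$ leads to $s_c$;
- at $s_c$, *go* leads to $s_{c'}$, while *stop* leads to $\top$ with probability $3/8$ and otherwise to $\bot$;
- at $s_{c'}$, *go* leads to $\top$ and *stop* leads to $\bot$.

With $p_i=\pi(\textit{go}\,|s_i)$, the return of agent $c$ is

$$J_c=0.01+0.005\,p_{c'}+0.1225\big(p_1p_2+\tfrac34(1-p_c)\big).$$

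Both returns are maximal at $p_1=p_2=1$, so $\mathcal E_0^\star=0$.

**The estimator.** A trajectory visits each $s_i$ at most once. It is rewarded at most once, and no later than time 3. The estimator is therefore unbiased for $T\ge4$. For $i\in\{1,2\}$, its coordinates at $s_i$ lie in $[-1,1]$ and sum to zero, and its $(s_i,\textit{go})$ coordinate has second moment at most $p_i(1-p_i)$.

**A supermartingale.** Let $z_i=\theta(s_i,\textit{go})$ and $\Phi=e^{z_1}+e^{z_2}$. The logits at $s_i$ sum to zero, so $p_i\le e^{z_i}/32$ by the AM–GM inequality.

Suppose $\Phi<4$ at the start of a round, and let $m_i=p_i(1-p_i)$ at that time. During the round, the logits at $s_i$ move by at most $0.01$. Hence every local iterate has $p_i\le e^{0.02}/8<0.13$, and its $p_i(1-p_i)$ is within a factor $e^{\pm0.04}$ of $m_i$. At these iterates,

$$\partial J_i/\partial p_i\le-0.075,\qquad \partial J_{3-i}/\partial p_i\le0.021 .$$

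Since $\partial p_i/\partial z_i=p_i(1-p_i)$, the server's increment $\Delta z_i$ satisfies, conditionally on the past,

$$\mathbb E\,\Delta z_i\le\tfrac12\eta Hm_i\big(0.021e^{0.04}-0.075e^{-0.04}\big)\le-0.02\,\eta Hm_i,$$

$$\mathbb E(\Delta z_i)^2\le(\eta H)^2e^{0.04}m_i\le0.011\,\eta Hm_i .$$

Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{\Delta z_i}\le1$. So $\Phi$, stopped when it first reaches $[4,\infty)$, is a nonnegative supermartingale started at 2.

By the maximal inequality, $\Phi$ stays below 4 forever with probability at least $1/2$. On that event $p_1,p_2\le1/8$ at every round, and $\mathcal E_0\ge0.1225(\frac14-\frac1{64})>\frac1{35}$. ∎

### A.3 Proof of Theorem 3.3

Both reductions contain two states $o$ and $\bot$. The reward is 0 at $\bot$ and 1 elsewhere. All transition mass not specified below goes to $o$.

For an agent indexed by a state–action pair $c=(v,b)$, action $b$ at $v$ leads to $\bot$ with probability $\iota$. No other transition enters $\bot$. The agent's return is $\Gamma-\nu_c^\pi(\bot)$, and it can avoid $b$, so

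$$\rho(V_c^\star-V_c^\pi)=\gamma\iota\,\nu_c^\pi(v)\,\pi(b|v).\tag{4}$$

**Part 1.** We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph $(X,Y,E)$ without isolated vertices, with a set of allowed label pairs in $[k]^2$ for each edge. For every $\delta_1>0$ there is $k\ge2$ such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta_1$ of the edges.

Fix rationals $K'\in(C,K)$ and $0<\iota\le\min\{1,\bar\varepsilon/2\}$. Choose $\delta_1$ such that $C':=1+(K'-1)(1-\delta_1)>C$.

The states are $X\cup Y\cup\{o,\bot\}$ and the actions are $[k]$. Set $\rho(u)=t$ on $X$ and $\rho(v)=\gamma\iota t\deg(v)/(K'-1)$ on $Y$. Split the remaining mass equally between $o$ and $\bot$. We choose $t$ so that $m:=\rho(X\cup Y)$ is a small rational constant.

Agent 1 always moves to $o$. There is also one agent $(v,b)$ for each $v\in Y$ and $b\in[k]$. For this agent, action $a$ at a neighbor $u$ of $v$ leads to $v$ with probability $\iota$ if $(a,b)$ violates the edge $uv$. Thus $\varepsilon_{\mathsf P}\le2\iota\le\bar\varepsilon$, and

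$$\nu^\pi_{(v,b)}(v)=\rho(v)+\gamma\iota t\sum_{u\sim v}\ \Pr_{a\sim\pi(\cdot|u)}[(a,b)\text{ violates }uv]\ \in\ [\rho(v),K'\rho(v)].$$

We have $\nu_1^\pi=\rho$ on $X\cup Y$, and $\nu_{(v,b)}^\pi=\rho$ on $X\cup Y\setminus\{v\}$. At $\bot$ the two measures differ by at most $K'm$. Since both have mass $\Gamma$, they differ at $o$ by at most $2K'm$. Both are at least $(1-m)/2$ at these two states. Hence $\kappa\le K$ once $m$ is small enough in terms of $K$ and $K'$. Also, $1/\rho_{\min}$ is polynomial in the size of the graph.

Let $\mathrm{viol}(\pi)$ be the expected fraction of violated edges when labels are drawn independently from $\pi$. Summing (4) gives

$$\mathcal E_0(\pi)=L\big[1+(K'-1)\,\mathrm{viol}(\pi)\big],\qquad L=\gamma\iota\rho(Y)/M .$$

In the satisfiable case $\mathcal E_0^\star=L$. In the other case every policy has error at least $C'L$. The accuracy $\epsilon=(C'-C)L/2$ is inverse polynomial. Running an algorithm of ratio $C$ at this accuracy and evaluating its output therefore distinguishes the two cases.

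**Part 2.** Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For an absolute $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses (Feige, 1998).

The states are the variables $X$, the clauses $Y$, and $v_0,o,\bot$. Let $n$ be their number, take $\rho$ uniform, and set $\iota=x/(\gamma\Gamma n)$. For large formulas, $|Y|\ge n/2$ and $\iota\le1/6$. The actions are $\{1,2,3\}$, and the agents are the pairs $(v,j)$ with $v\in Y\cup\{v_0\}$ and $j\in\{1,2,3\}$.

At a variable, action 1 means *true* and the others mean *false*. For every agent, one of the variable's five clauses is then drawn uniformly. The next state is that clause if the variable's literal in it is false, and $v_0$ otherwise. In addition, for $v\in Y$, agent $(v,j)$ moves from $o$ to the $j$-th variable of $v$ with probability $\iota$. Thus $\varepsilon_{\mathsf P}\le2\iota$ and $\chi\le x$.

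Without this last transition, the total occupancy of $Y\cup\{v_0\}$ is $m_0=(|Y|+1+\gamma|X|)/n\le1$, whatever the policy. Let $f_{v,j}$ be the probability under $\pi$ that the $j$-th literal of $v$ is false. The extra transition adds $\gamma\iota\nu^\pi_{(v,j)}(o)$ to the occupancy of that variable, and $\gamma f_{v,j}/5$ times this amount to the occupancy of $v$. By (4),

$$\mathcal E_0(\pi)=\frac{\gamma\iota}M\Big[m_0+\frac{\gamma^2\iota}5\sum_{v\in Y}\sum_j\nu^\pi_{(v,j)}(o)\,\pi(j|v)f_{v,j}\Big].$$

If the formula is satisfiable, the double sum vanishes for a policy that plays a satisfying assignment and picks a true literal in each clause.

Otherwise $\sum_{v,j}\pi(j|v)f_{v,j}\ge\sum_v\min_jf_{v,j}\ge\delta_0|Y|$, because $\min_jf_{v,j}$ is at least the probability that an assignment drawn from $\pi$ violates $v$. An excursion away from $o$ lasts at most three steps, so $\Pr[S^t\ne o]\le3\iota\le1/2$ for $t\ge3$. Hence $\nu^\pi_{(v,j)}(o)\ge\gamma^3\Gamma/2\ge\Gamma/16$. The bracket is then at least $m_0+\delta_0x/320\ge m_0(1+\delta_0x/320)$.

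The argument ends as in Part 1, with $c_0=\delta_0/640$. ∎

## B Local training lemma

Define

$$Fq(s)=\lambda\log\sum_ae^{q(s,a)/\lambda},\qquad \mathcal B_\pi q=g+\gamma\mathsf P(\pi q+\lambda\mathcal H^\pi),\qquad \mathcal Bq=g+\gamma\mathsf PFq .$$

We use the following standard facts (Geist et al., 2019).

- $F$ is 1-Lipschitz, and $Fq=\max_\pi(\pi q+\lambda\mathcal H^\pi)$, with maximizer $\pi_{q/\lambda}$.
- $\mathcal B_\pi$ and $\mathcal B$ are monotone $\gamma$-contractions with fixed points $Q^\pi$ and $Q^\star$.
- $V^\star=FQ^\star$, and $\pi^\star=\pi_{Q^\star/\lambda}$ is optimal from every state.

*Proof of Lemma 4.2.* Write $\alpha=\eta\lambda$, $q_h=\lambda\theta^h$, $\pi_h=\pi_{\theta^h}$ and $Q_h=Q^{\pi_h}$. Then $q_{h+1}=(1-\alpha)q_h+\alpha\widehat Q_h$ and $\mathcal B_{\pi_h}q_h=\mathcal Bq_h$. Set

$$d_h=\|q_h-Q^\star\|,\quad b_h=\|(q_h-\mathcal Bq_h)_+\|,\quad \xi_h=\|\widehat Q_h-Q_h\|,\quad \Psi_h=d_h+2\Gamma b_h .$$

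**Bounding the noise.** The summand in the return is $g-\lambda\log\pi_h=g-q_h+Fq_h$. It is within $2d_h$ of $g-Q^\star+V^\star=V^\star-\gamma\mathsf PV^\star$, so its norm is at most $2(v+d_h)$.

Condition on the past and fix $(s,a)$. By the Chernoff bound, at least $pB/2$ trajectories start at $(s,a)$, except with probability $e^{-pB/8}\le e^{-\ell}$. Given the initial pairs, apply Hoeffding's inequality with failure probability $2e^{-\ell}$ and add the truncation bias. A union bound shows that, with the stated probability, for all $h<H$,

$$\xi_h\le2\Gamma(v+d_h)\Big(\sqrt{\tfrac{4\ell}{pB}}+\gamma^T\Big)\le\frac{\omega\,(v+\Psi_h)}{40\Gamma^2}.\tag{5}$$

The last step uses (1).

**One step.** Since $\mathcal B\ge\mathcal B_{\pi_h}$ and $\mathcal B_{\pi_h}$ is affine,

$$q_{h+1}-\mathcal Bq_{h+1}\le(1-\alpha)(q_h-\mathcal Bq_h)+\alpha(\widehat Q_h-\mathcal B_{\pi_h}\widehat Q_h).$$

Hence $b_{h+1}\le(1-\alpha)b_h+2\alpha\xi_h$.

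From $\mathcal B_{\pi_h}q_h\ge q_h-b_h$ we get $\mathcal B_{\pi_h}^{j+1}q_h\ge\mathcal B_{\pi_h}^jq_h-\gamma^jb_h$. Summing over $j\ge1$ gives

$$Q_h\ge\mathcal Bq_h-\gamma\Gamma b_h\ge q_h-\Gamma b_h.\tag{6}$$

Thus $0\le Q^\star-Q_h\le\gamma d_h+\Gamma b_h$, and so

$$d_{h+1}\le(1-\alpha/\Gamma)d_h+\alpha\Gamma b_h+\alpha\xi_h .$$

**Unrolling.** Combining the two recursions and then using (5),

$$\Psi_{h+1}\le\Big(1-\frac\alpha{2\Gamma}\Big)\Psi_h+5\alpha\Gamma\xi_h\le\Big(1-\frac\alpha{4\Gamma}\Big)\Psi_h+\frac\alpha{4\Gamma}\cdot\frac{\omega v}2 .$$

We have $d_0\le v$ and $b_0\le2d_0$, so $\Psi_0\le5\Gamma v$. By (1),

$$\Psi_H\le5\Gamma v\,e^{-\alpha H/(4\Gamma)}+\omega v/2\le\omega v .$$

This bounds $d_H$. Finally, (6) gives

$$V^{\pi_H}=\pi_HQ_H+\lambda\mathcal H^{\pi_H}\ge Fq_H-\Gamma b_H\ge V^\star-\Psi_H.\qquad∎$$

## C Analysis of `AS-FedNPG`

### C.1 Proof of Lemma 4.1

Let $e_c^\pi=V_c^\star-V_c^\pi\in[0,2\Gamma]$, and let $\bar e^\pi$ be its average over agents. By Lemma D.1(b), $e_c^\pi=G_c^\pi k_c^\pi$ with $k_c^\pi\ge0$. By the definition of $\bar A$, we have $U^\pi=-\frac1M\sum_cG_1^\pi k_c^\pi\le0$. Therefore

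$$\mathcal E_\lambda(\pi)=\frac1M\sum_c\nu_c^\pi k_c^\pi,\qquad -\rho U^\pi=\frac1M\sum_c\nu_1^\pi k_c^\pi .$$

Let $\pi^\circ$ minimize $\mathcal E_\lambda$. Comparing the two sums term by term and using $U^\pi\ge U^{\pi^\circ}-D(\pi)$,

$$\mathcal E_\lambda(\pi)\le\kappa_+(-\rho U^\pi)\le\kappa_+\big(-\rho U^{\pi^\circ}+D(\pi)\big)\le\kappa\mathcal E_\lambda^\star+\kappa_+D(\pi).$$

Next, $G_1^\pi k_c^\pi-e_c^\pi=\gamma G_1^\pi(\mathsf P_1^\pi-\mathsf P_c^\pi)e_c^\pi$. By (3), $\|U^\pi+\bar e^\pi\|\le\Gamma^2\varepsilon_{\mathsf P}$. Using this at $\pi$ and at $\pi^\circ$, in place of the two multiplicative comparisons, gives the additive bound.

Lemma 3.1 gives $\|\bar e^\pi-e_1^\pi\|\le2\varepsilon_{\mathsf V}$, so $\|U^\pi+e_1^\pi\|\le3\varepsilon_{\mathsf V}$. Taking $\pi=\pi_1^\star$ shows that $-3\varepsilon_{\mathsf V}\le U^\star\le0$. For general $\pi$, it follows that $\|e_1^\pi\|\le3\varepsilon_{\mathsf V}+\|U^\pi\|\le6\varepsilon_{\mathsf V}+D(\pi)$. ∎

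### C.2 Proof of Theorem 4.3

By Lemma 4.1, it suffices to prove $D(\hat\pi)\le\Xi$. Condition (1) implies

$$\Gamma\tau\le\omega/320.\tag{7}$$

**Decomposing the averaged message.** Apply Lemma 4.2 to each agent with $v=2\Gamma$. The errors $u_c=\widehat V_c-V_c^\star$ then satisfy $\|u_c\|\le2\omega\Gamma$, so $\widehat V_c\in[-\Gamma,3\Gamma]$. Let $\bar u$ be their average, and define the sampling noise

$$z=g-\frac1M\sum_c\big(\mathsf r_c+\gamma\mathsf P_c\widehat V_c-\widehat V_c\big).$$

Then

$$g=\bar A+(\gamma\mathsf P_1\bar u-\bar u)+w+z,\qquad w=\frac\gamma M\sum_c(\mathsf P_c-\mathsf P_1)u_c.\tag{8}$$

By (3), $\Gamma\|w\|\le2\omega\varepsilon_{\mathsf V}$.

**Bounding the sampling noise.** Let $\sigma_c(f)(s,a)$ be the standard deviation of $f$ under $\mathsf P_c(\cdot|s,a)$. Except with probability $M|\mathcal S||\mathcal A|e^{-\ell}$, every agent has at least $pN/2$ one-step samples from every pair.

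Condition on these counts and on the $\widehat V_c$. Then $z(s,a)$ is a sum of independent centered terms. Each is bounded by $8\Gamma/(pMN)$, and their total variance is at most $2\gamma^2\max_c\sigma_c(\widehat V_c)^2/(pMN)$. By Bernstein's inequality, except with probability $2|\mathcal S||\mathcal A|e^{-\ell}$, we have at every pair

$$|z|\le2\tau\gamma\max_c\sigma_c(\widehat V_c)+6\Gamma\tau^2\le5\Gamma\tau.\tag{9}$$

The next estimates follow deterministically from (9), so they hold for all policies $\pi$ at once. Applying (3) to the function $(V_1^\pi-\mathsf P_1V_1^\pi(s,a))^2$, which takes values in $[0,4\Gamma^2]$, gives

$$\sigma_c(V_1^\pi)^2\le\sigma_1(V_1^\pi)^2+2\varepsilon_{\mathsf V}.$$

Lemmas 3.1 and 4.1 give $\|\widehat V_c-V_1^\pi\|\le2\omega\Gamma+7\varepsilon_{\mathsf V}+D(\pi)$. Since $\sqrt{2\varepsilon_{\mathsf V}}\le\frac12+\varepsilon_{\mathsf V}$,

$$\sigma_c(\widehat V_c)\le\sigma_1(V_1^\pi)+\tfrac12+2\omega\Gamma+8\varepsilon_{\mathsf V}+D(\pi).$$

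Insert this in (9), then use Lemma D.2 and (7):

$$\begin{aligned}\|G_1^\pi\pi z\|&\le2\tau\Big[\sqrt8\,\Gamma^{3/2}+\Gamma\big(\tfrac12+2\omega\Gamma+8\varepsilon_{\mathsf V}+D(\pi)\big)\Big]+6\Gamma^2\tau^2\\&\le7\Gamma^{3/2}\tau+\omega\varepsilon_{\mathsf V}+\Gamma\omega^2+\tfrac14D(\pi).\end{aligned}\tag{10}$$

**The second round.** Let $W^\pi$ be the value of $\pi$ in $(\mathsf P_1,g)$. By (8) and Lemma D.1(a),

$$W^\pi=U^\pi-\bar u+G_1^\pi\pi(w+z).\tag{11}$$

Set $\beta=\Gamma\|w+z\|\le2\omega\varepsilon_{\mathsf V}+5\Gamma^2\tau$. Maximizing (11) over $\pi$ gives $\|W^\star-U^\star+\bar u\|\le\beta$. By Lemma 4.1 and (7),

$$\|W^\star\|\le v:=4\varepsilon_{\mathsf V}+3\omega\Gamma .$$

The optimal action-value function is $Q_W^\star=g+\gamma\mathsf P_1W^\star$, so the initialization satisfies $\|g-Q_W^\star\|\le v$. Conditionally on Round 1, Lemma 4.2 gives

$$\|W^\star-W^{\hat\pi}\|\le\omega v,\qquad \|\lambda\hat\theta-Q_W^\star\|\le\omega v.\tag{12}$$

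The total failure probability is at most $(3H(M+1)+M+2)|\mathcal S||\mathcal A|e^{-\ell}\le\delta$.

**First bound.** Let $\tilde\pi$ be optimal for the surrogate, so that $D(\tilde\pi)=0$. Subtract (11) at $\hat\pi$ from (11) at $\tilde\pi$, and apply (10) and (12):

$$D(\hat\pi)\le\omega v+4\omega\varepsilon_{\mathsf V}+2\big(7\Gamma^{3/2}\tau+\omega\varepsilon_{\mathsf V}+\Gamma\omega^2\big)+\tfrac14D(\hat\pi).$$

Hence $D(\hat\pi)\le\frac43(14\Gamma^{3/2}\tau+10\omega\varepsilon_{\mathsf V}+5\Gamma\omega^2)$, which is at most the first term in $\Xi$.

**Second bound.** Let $Q_U^\star=\bar A+\gamma\mathsf P_1U^\star$. By (8),

$$Q_W^\star-Q_U^\star+\bar u=w+z+\gamma\mathsf P_1(W^\star-U^\star+\bar u).$$

The right side has norm at most $\beta/\Gamma+\gamma\beta=\beta$. With (12),

$$\|\lambda\hat\theta-Q_U^\star+\bar u\|\le\omega v+\beta\le6\big(\Gamma^2\tau+\omega\varepsilon_{\mathsf V}+\Gamma\omega^2\big).$$

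Lemma D.1(c), applied to the surrogate, bounds $D(\hat\pi)$ by the second term in $\Xi$. ∎

### C.3 Sample and communication complexities

In both proofs, take $\eta=1/\lambda$, $\delta=\epsilon/(4\Gamma)$, and the smallest $H,T,B$ allowed by (1). Each agent uses at most $2HB+N$ trajectories, and $HB=\widetilde O(\Gamma^7/(p\omega^2))$. Ratios with $\varepsilon_{\mathsf V}=0$ in the denominator are read as $+\infty$.

*Proof of Corollary 4.4.* Choose

$$\lambda=\frac\epsilon{4\Gamma\log|\mathcal A|},\qquad \omega=\min\Big\{\frac\epsilon{240\,\varepsilon_{\mathsf V}},\sqrt{\frac\epsilon{240\,\Gamma}}\Big\},$$

and the smallest $N\ge B$ with $\Gamma^{3/2}\tau\le\epsilon/240$. Then $\Xi\le\epsilon/4$, and the trajectory count is (2).

Regularization raises every value by an amount in $[0,\epsilon/4]$, so $|\mathcal E_\lambda-\mathcal E_0|\le\epsilon/4$ uniformly over policies. Since $\mathcal E_0\le\Gamma$, the failure event contributes at most $\epsilon/4$ to the expectation. Both bounds now follow from Theorem 4.3 and $1\le\kappa_+\le\kappa$. ∎

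*Proof of Corollary 4.5.* Let $y=\frac1{18}\sqrt{\lambda\epsilon/\Gamma}$. Choose $\omega=\min\{y/\varepsilon_{\mathsf V},\sqrt{y/\Gamma}\}\le1/2$ and the smallest $N\ge B$ with $\Gamma^2\tau\le y$. Then $\Xi\le18\Gamma(3y)^2/\lambda=\epsilon/2$. The failure event contributes at most $2\Gamma\delta=\epsilon/2$. Substituting $\omega$ and $N$ gives the trajectory count. ∎

## D Technical lemmas

Both lemmas are standard, and we include their short proofs.

**Lemma D.1.** *In any MDP $(\mathsf P,g)$ with $\lambda>0$, and for any $u:\mathcal S\to\mathbb R$:*

*(a) Adding $\gamma\mathsf Pu-u$ to the reward subtracts $u$ from every $V^\pi$.*

*(b) $V^\star-V^\pi=G^\pi k^\pi$, where $k^\pi:=-\pi(Q^\star-V^\star)-\lambda\mathcal H^\pi=\lambda\,\mathrm{KL}(\pi\,\|\,\pi^\star)\ge0$ at each state.*

*(c) If $\|\lambda\theta-Q^\star+u\|\le\xi$, then $\|V^\star-V^{\pi_\theta}\|\le\Gamma\xi^2/(2\lambda)$.*

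*Proof.* Part (a) is the identity $G^\pi(\gamma\mathsf P^\pi-I)u=-u$. Part (b) follows from (a) with $u=V^\star$, together with $Q^\star-V^\star=\lambda\log\pi^\star$.

For (c), adding a function of the state to the logits does not change the policy. The KL divergence between two softmax distributions is a Bregman divergence of log-sum-exp. The Hessian of log-sum-exp in a direction $x$ is a variance of $x$, hence at most $\|x\|^2$. Thus $\mathrm{KL}(\pi_\theta\|\pi^\star)\le\xi^2/(2\lambda^2)$, and (b) concludes. ∎

**Lemma D.2 (Total variance).** *For every $\pi$, $\ \gamma\,\|G_1^\pi\,\pi\sigma_1(V_1^\pi)\|\le\sqrt8\,\Gamma^{3/2}$.*

*Proof.* Write $V=V_1^\pi$ and $f=\pi\mathsf r_1+\lambda\mathcal H^\pi\in[0,2]$, so that $\gamma\mathsf P_1^\pi V=V-f$. With squares taken entrywise, Jensen's inequality gives

$$\gamma^2\pi\big(\sigma_1(V)^2\big)\le\gamma\mathsf P_1^\pi V^2-(V-f)^2\le(\gamma\mathsf P_1^\pi-I)V^2+8\Gamma .$$

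Applying $G_1^\pi$ yields $\gamma^2G_1^\pi\pi(\sigma_1(V)^2)\le8\Gamma^2$. The rows of $G_1^\pi\pi$ are nonnegative with sum $\Gamma$, so the Cauchy–Schwarz inequality gives the claim. ∎
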